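# A SHORT PROOF OF VARAIYA'S MULTIPLIER THEOREM IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Varaiya [1, Theorem 3.1] gave a multiplier rule intended for both nonlinear programming and optimal control. It has two versions. In version I the constraint map has values in a finite-dimensional space, is continuous, and need be differentiable only at the solution. In version II it has values in any Banach space and is continuously differentiable. Both versions assume a condition on approximating cones and three closedness conditions. This paper proves both, with no added hypothesis.

Later work provides a standard route to results of this kind. For version I it uses Brouwer's theorem, as in Halkin [3] and Yilmaz [4]. For version II it passes through an open mapping theorem for cones and then a stability theorem for nonlinear systems; see Robinson [5, 6] and Zowe and Kurcyusz [7]. A Farkas lemma then gives the multiplier, provided that a certain cone is weak\* closed [8, Corollary 15]. The closedness conditions of [1] refer to the norm, so in a nonreflexive space this route stops short of the theorem. Short penalty proofs such as [9] need finite dimension and continuously differentiable data.

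The proof below uses neither the open mapping theorem nor the stability theorem. Both versions are reduced to one equation. It is solved in version I by a fixed point on a fixed ball, and in version II by a single iteration that halves the residual. A bisection argument shows that norm closedness is enough for the Farkas lemma. Borrowed ideas are credited in Sec. 6.

## 2. NOTATION, DEFINITIONS, AND A FARKAS LEMMA

$X$ and $Y$ are real Banach spaces. Cones are nonempty and have vertex $0$. Topological terms refer to the norm unless the weak\* topology is named. The following definitions are those of [1].

**Def. 2.1.a.** A map $g:X\to Y$ is *differentiable* at $x$ if some continuous linear map $g'(x)$ satisfies

$$\frac{g(x+\varepsilon_n z_n)-g(x)}{\varepsilon_n}\to g'(x)z\qquad\text{whenever }\varepsilon_n\to0+,\ z_n\to z .$$

**b.** It is *continuously Fréchet-differentiable* at $x$ if $g'$ exists on a neighborhood of $x$ and is continuous there in the operator norm.

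**Def. 2.2.** The *polar* of a cone $K\subset X$ is $P(K)=\{x^*\in X^*: x^*\le0\text{ on }K\}$. For $x\in A\subset X$, the *local cone* $LC(A,x)$ is the intersection, over all neighborhoods $M$ of $x$, of the closed cones generated by $(A\cap M)-x$. Its polar is written $LP(A,x)$.

**Def. 2.3.a.** A convex cone $K$ is *in the local approximation of $A$ at $x$* if it has the following property. Let $H$ be the convex hull of finitely many points of $K$, and let $\delta>0$. Then for every sufficiently small $\varepsilon>0$ there is a continuous $\gamma:H\to X$ with

$$|\gamma(k)|\le\delta,\qquad x+\varepsilon(k+\gamma(k))\in A\qquad(k\in H).$$

**b.** A convex cone $K$ is *locally in $A$ at $x$* if $x+k\in A$ for all $k\in K$ of sufficiently small norm.

Apart from the mean value inequality, we use only the following classical theorems (see [2]).

- *Separation.* If a point lies outside a closed convex cone in a locally convex space, some continuous linear functional is positive at the point and nonpositive on the cone. The weak\* continuous linear functionals on $X^*$ are the evaluations at points of $X$.
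- *Baire.* If countably many closed sets cover a Banach space, one of them has an interior point.
- *Alaoglu.* Closed balls in $X^*$ are weak\* compact.
- *Krein–Šmulian.* A convex subset of $X^*$ is weak\* closed if its intersection with every closed ball is.
- *Brouwer.* A continuous map of a nonempty compact convex subset of $R^m$ into itself has a fixed point.

**Theorem 2.1.** Let $\Lambda:X\to Y$ be continuous and linear, and let $N\subset Y$ be a closed convex cone. If

$$D=\{y^*\Lambda: y^*\in P(N)\}$$

is norm closed, then $D=P(\Lambda^{-1}N)$.

*Proof.* By separation in $Y$, the cone $\Lambda^{-1}N$ consists of the points at which all members of $D$ are nonpositive. By weak\* separation, $P(\Lambda^{-1}N)$ is therefore the weak\* closure of $D$. So we must show that $D$ is weak\* closed. Note that $D$ is the union of the sets

$$D_n=\{y^*\Lambda: y^*\in P(N),\ |y^*|\le n\},\qquad n\ge1,$$

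which are weak\* compact by Alaoglu's theorem.

Call a convex weak\* compact set $M\subset X^*$ *bad* if the weak\* closure of $D\cap M$ contains a point $\psi\notin D$. Suppose that $D$ is not weak\* closed. By the Krein–Šmulian theorem, some closed ball $M_0$ is bad.

Let $M_{n-1}$ be bad, with corresponding point $\psi$. Follow a segment from a point of $D\cap M_{n-1}$ to $\psi$. It lies in $M_{n-1}$, and it has a last point $d$ in $D$ because $D$ is norm closed. Thus $\psi'=\frac12(d+\psi)\notin D$. Choose a convex weak\* closed set $V$ that is a weak\* neighborhood of $\psi'$ and misses $D_n$. Put

$$M_n=V\cap\tfrac12(d+M_{n-1}).$$

The set $\frac12\big(d+(D\cap M_{n-1})\big)$ lies in $D$ and has $\psi'$ in its weak\* closure. The same is true of its intersection with $V$, so $M_n$ is bad. Moreover $M_n$ lies in $M_{n-1}$, has at most half its diameter, and misses $D_n$.

The sets $D\cap M_n$ are nonempty, norm closed and decreasing, and their diameters tend to $0$. By completeness they have a common point. This point lies in $D$ but in no $D_n$, a contradiction. Q.E.D.

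**Remark 2.1.** In (4.6) of [1], $P(K_1\cap K_2)$ is identified with the closure of $P(K_1)+P(K_2)$ on the ground that $K_1,K_2$ are closed convex cones. In that generality the weak\* closure is needed. For example, in $\ell^1\times\ell^1$ let $K_1=\ell^1\times\{0\}$ and let $K_2$ be the graph of $(x_n)\mapsto(x_n/n)$. Then $P(K_1\cap K_2)=\ell^\infty\times\ell^\infty$, while every member of $P(K_1)+P(K_2)$ has its first component in $c_0$. Theorem 2.1 lets us keep the hypothesis of norm closedness nonetheless.

## 3. THE MAIN THEOREM, WITH COMMENTS

**Theorem 3.1 (Varaiya).** Let $f:X\to R$, let $g:X\to Y$ be continuous, let $A\subset X$, and let $A_Y\subset Y$ be a closed convex cone. Suppose that $\underline x$ maximizes $f$ on $\{x\in A: g(x)\in A_Y\}$ and that $f$ is differentiable at $\underline x$. Assume one of the following two settings.

**I.** $Y=R^m$, and $g$ is differentiable at $\underline x$. A convex cone is then called *admissible* if it is in the local approximation of $A$ at $\underline x$.

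**II.** $g$ is continuously Fréchet-differentiable at $\underline x$. A convex cone is then called *admissible* if it is closed and locally in $A$ at $\underline x$.

Write

$$b=g(\underline x),\qquad G=g'(\underline x),\qquad C=A_Y+Rb,\qquad K_2=G^{-1}C .$$

Let $K_1\subset X$ be a closed convex cone, and assume:

a. Either $\overline{G(K_1)-C}\ne Y$, or each nonzero $z\in K_1$ with $Gz+b\in A_Y$ belongs to an admissible cone $K$ with $G(K)-C=Y$.

b. $C$ is closed.

c. $B=\{y^*G: y^*\in LP(A_Y,b)\}$ is norm closed.

d. $P(K_1)+P(K_2)$ is norm closed.

Then some nonzero pair $(\mu,y^*)\in[0,\infty)\times Y^*$ satisfies

$$\mu f'(\underline x)+y^*G\le0\ \text{ on }K_1,\tag{3.1}$$

$$\langle y^*,b\rangle=0,\qquad y^*\ge0\ \text{ on }A_Y.\tag{3.2}$$

**Comments.** Conditions a–d are I.c–f of [1] in setting I, and II.b–e in setting II. (In I.c, $G(x)$ is a misprint for $G(z)$.) As in [1], the cone $K$ may depend on $z$ and need not lie in $K_1$. Since weak\* closed sets are norm closed, the theorem also covers the weak\* reading of c and d.

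Condition (3.2) says exactly that $y^*\ge0$ on $C$. Since $A_Y$ is a convex cone containing $b$,

$$C=\{\lambda(a-b): a\in A_Y,\ \lambda>0\}.\tag{3.3}$$

By convexity, the points $a$ in (3.3) can be confined to any neighborhood of $b$. Hence $LC(A_Y,b)=\overline C$ and

$$LP(A_Y,b)=P(C).\tag{3.4}$$

## 4. PROOF OF THE MAIN THEOREM

Put $Q=\overline{G(K_1)-C}$, a closed convex cone.

**Case 1: $Q\ne Y$.** Separation gives $y^*\ne0$ with $y^*\le0$ on $Q$. Since $Q$ contains $G(K_1)$ and $-C$, the pair $(0,y^*)$ satisfies (3.1) and (3.2).

**Case 2: $Q=Y$.** We first show, without using b–d, that

$$f'(\underline x)\in P(K_1\cap K_2).\tag{4.1}$$

Let $0\ne z\in K_1\cap K_2$. By (3.3), after multiplying $z$ by a positive number we have $Gz+b\in A_Y$. Let $K$ be the cone given by condition a. On $X\times Y\times R$, with the sum norm, define

$$\Phi(k,a,s)=g(\underline x+k)-a-(1+s)b,\qquad T(k,a,s)=Gk-a-sb,$$

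and put

$$L=K\times A_Y\times R,\qquad w=(z,\ Gz+b,\ -1).$$

Then

$$T(L)=Y,\qquad w\in L,\qquad Tw=0.\tag{4.2}$$

The Appendix constructs, in each setting, sequences $\varepsilon_n\to0+$ and $v_n=(z_n,a_n,s_n)$ such that

$$v_n\to w,\qquad \Phi(\varepsilon_nv_n)=0,\qquad a_n\in A_Y,\qquad \underline x+\varepsilon_nz_n\in A.\tag{4.3}$$

For large $n$ it follows that

$$g(\underline x+\varepsilon_nz_n)=\varepsilon_na_n+(1+\varepsilon_ns_n)b\in A_Y .$$

So $\underline x+\varepsilon_nz_n$ is feasible, and $f(\underline x+\varepsilon_nz_n)-f(\underline x)\le0$. Dividing by $\varepsilon_n$ and letting $n\to\infty$ gives $f'(\underline x)z\le0$. This proves (4.1).

By b, the cones $C$ and $K_2$ are closed. Apply Theorem 2.1 to the map $x\mapsto(x,x)$ and the cone $K_1\times K_2$, using d. Then apply it to $G$ and $C$, using c and (3.4). We obtain

$$P(K_1\cap K_2)=P(K_1)+P(K_2)=P(K_1)+B .$$

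By (4.1), there is thus a $y^*$ with $-y^*\in P(C)$ and $f'(\underline x)+y^*G\in P(K_1)$. The pair $(1,y^*)$ satisfies (3.1) and (3.2). Q.E.D.

## 5. TWO CONSEQUENCES

Neither of the following is used in the proof.

**A. In setting I, conditions b–d can be dropped.** Case 1 does not use them. In Case 2, (4.1) shows that the convex cone

$$\{(f'(\underline x)z-t,\ Gz-y): z\in K_1,\ y\in C,\ t\ge0\}\subset R\times R^m$$

omits $(1,0)$. A convex cone in a finite-dimensional space that is not the whole space lies in a closed half-space. So some nonzero $(\mu,y^*)$ is nonpositive on this cone. Varying $t$, $z$ and $y$ separately gives $\mu\ge0$, (3.1) and (3.2).

**B. Version I implies Brouwer's theorem.** Suppose that $\rho$ is a continuous retraction of the closed unit ball of $R^m$ onto its sphere. On $X=R\times R^m$ put $f(t,y)=t$ and

$$g(t,y)=\begin{cases}t^2\rho(y/t^2),&|y|<t^2,\\ y,&|y|\ge t^2.\end{cases}$$

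Then $g$ is continuous and vanishes only at the origin. Since $|g(t,y)-y|\le2t^2$, its derivative there is $(t,y)\mapsto y$. Version I applies with $A=K_1=K=X$ and $A_Y=\{0\}$, but (3.1) forces $(\mu,y^*)=0$. So no such retraction exists, which is a standard equivalent form of Brouwer's theorem. Any proof of version I therefore needs a tool of that strength.

## 6. ACKNOWLEDGMENTS

The division into two cases, the intermediate goal (4.1), the slack variables and the use of Brouwer's theorem come from [1], which credits Defs. 2.1.a and 2.3.a to Neustadt.

The Appendix is an economical arrangement of known ideas. Lifting the vectors $\pm e_i$ and the separation in Sec. 5.A both appear in Yilmaz [4], who follows P. Michel. The iteration goes back to Lyusternik and Graves [10]. That approximate solutions suffice in such an iteration is a known principle of regularity theory [11, 12].

For $N=\{0\}$, Theorem 2.1 is part of Banach's closed range theorem, and Ando [13] has related results for convex sets. I do not know an earlier source for Theorem 2.1 as stated or for its proof by bisection.

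## APPENDIX

We keep the notation of Case 2 in Sec. 4, so that (4.2) holds.

**Proposition A-1.** In setting I there are sequences satisfying (4.3).

*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $R^m$, and let $\Delta=\{y:\sum|y_i|\le1\}$. Choose $u_i^\pm\in L$ with $Tu_i^\pm=\pm e_i$. For $y\in\Delta$ put

$$p(y)=w+\sum_{i=1}^m\big(y_i^+u_i^++y_i^-u_i^-\big),\qquad y_i^\pm=\max(\pm y_i,0).$$

Then $p$ is continuous, $p(0)=w$ and $Tp(y)=y$. The values of $p$ lie in the convex hull of the points $w$ and $w+u_i^\pm$ of $L$. So the first component $k(y)$ of $p(y)$ stays in the convex hull of finitely many points of $K$.

Def. 2.3.a gives $\varepsilon_n\in(0,1/n]$ and continuous maps $\gamma_n:\Delta\to X$ with $|\gamma_n|\le1/n$ and $\underline x+\varepsilon_n(k(y)+\gamma_n(y))\in A$. Put $p_n(y)=p(y)+(\gamma_n(y),0,0)$ and

$$h_n(y)=y-\frac{\Phi(\varepsilon_np_n(y))}{\varepsilon_n}
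=Gk(y)-\frac{g\big(\underline x+\varepsilon_n(k(y)+\gamma_n(y))\big)-b}{\varepsilon_n}.$$

The maps $h_n$ are continuous. By Def. 2.1.a, $h_{n_j}(y^j)\to0$ whenever $n_j\to\infty$ and $y^j$ converges in $\Delta$. Since $\Delta$ is compact, $h_n\to0$ uniformly.

For large $n$, then, $h_n$ maps $\Delta$ into itself and has a fixed point $y^n$. This means that $\Phi(\varepsilon_np_n(y^n))=0$. Also $y^n=h_n(y^n)\to0$, so $p_n(y^n)\to w$. The points $v_n=p_n(y^n)$ satisfy (4.3). Q.E.D.

**Proposition A-2.** In setting II there are sequences satisfying (4.3).

*Proof.* Let $S$ be the closure of $\{Tu:u\in L,\ |u|\le1\}$. Since $T(L)=Y$, the closed sets $n(S\cap-S)$ cover $Y$. By Baire's theorem $S\cap-S$ has an interior point. Being convex and symmetric, it is a neighborhood of $0$. By scaling, there is a $c>0$ such that every $y\in Y$ admits a $u\in L$ with

$$|u|\le c|y|,\qquad|y+Tu|\le\tfrac14|y|.\tag{A.1}$$

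We have $(\Phi-T)(k,a,s)=g(\underline x+k)-b-Gk$. By the continuity of $g'$ and the mean value inequality, $\Phi-T$ is Lipschitz with constant $1/(4c)$ on some ball $|v|\le r$, $r>0$. Since $Tw=0$, we also have $\Phi(\varepsilon w)=o(\varepsilon)$.

Put $q_0=\varepsilon w$, with $\varepsilon>0$ so small that $|q_0|+2c|\Phi(q_0)|\le r$. Define $q_{j+1}=q_j+u_j\in L$, where $u_j$ is given by (A.1) for $y=\Phi(q_j)$. We claim that

$$|\Phi(q_j)|\le2^{-j}|\Phi(q_0)| .$$

If this holds up to the index $j$, then $|u_0|+\dots+|u_j|\le2c|\Phi(q_0)|$. So $q_j$ and $q_{j+1}$ lie in the ball, and

$$|\Phi(q_{j+1})|\le|\Phi(q_j)+Tu_j|+\frac{|u_j|}{4c}\le\tfrac12|\Phi(q_j)|,$$

which proves the claim.

Since $\sum|u_j|\le2c|\Phi(q_0)|$ and $L$ is closed, the $q_j$ converge to a point $q(\varepsilon)\in L$ with

$$\Phi(q(\varepsilon))=0,\qquad|q(\varepsilon)-\varepsilon w|\le2c|\Phi(\varepsilon w)|=o(\varepsilon).$$

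Take $\varepsilon_n\to0+$ and $v_n=q(\varepsilon_n)/\varepsilon_n$. The first three conditions of (4.3) hold. The fourth holds for large $n$, because $\varepsilon_nz_n\in K$ tends to $0$ and $K$ is locally in $A$ at $\underline x$. Q.E.D.
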